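# Uniform error bounds for perturbed convex constrained systems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex systems in a Banach space $X$ that have $m$ scalar constraints and a bounded closed graph. We ask whether an arbitrarily small linear perturbation gives an error bound that is uniform over all consistent right-hand sides, with no constraint qualification. For $m\ge3$, a Hölder bound can always be obtained if and only if $X$ is finite-dimensional. For $m=2$ and $X=\ell_p$ or $L_p$, the best order is $1/4$ if $1<p\le2$ and $(3-p)/(2p)$ if $2<p<3$, and no positive order is possible if $3\le p<\infty$. Bounds with a general gauge have a different threshold. In $\ell_p$, $1<p<\infty$, they hold generically if $m<(p+1)/(p-1)$, and they can fail for every surjective operator if $m>(p+1)/(p-1)$. For general gauges the case of equality is left open. Applications to convex inequalities are given.

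**Keywords:** error bounds, convex constrained system, linear perturbation, uniform convexity, asymptotic smoothness, random polytope.

## 1. Introduction

Let $X$ be a real Banach space and let $\mathcal L$ be the space of bounded linear operators from $X$ to $\mathbb R^m$. Given a closed convex set $C\subset X$, a mapping $S\colon X\rightrightarrows\mathbb R^m$ with closed convex graph, and $A\in\mathcal L$, we study the system
$$M_A(y)=\{x\in C\mid y\in S(x)+Ax\}.\tag{1}$$
We call $m$ the number of constraints. The system is *bounded* if
$$G=\{(x,z)\mid x\in C,\ z\in S(x)\}$$
is nonempty and bounded. The choice $S\equiv\{0\}$ gives linear equations over $C$. Convex inequalities are treated in Section 4.

A *gauge* is a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. We say that $M_A$ has a *uniform error bound* with gauge $\omega$ if
$$d(x,M_A(y))\le\omega\big(d(y,S(x)+Ax)\big)\quad\text{for all }x\in C\cap\operatorname{dom}S,\ y\in\operatorname{dom}M_A.\tag{2}$$
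The bound has *order* $\alpha>0$ if $\omega(t)=\gamma t^\alpha$ for some $\gamma>0$.

For polyhedral data, the theorem of Hoffman (1952) gives (2) with order one. For general convex data, Robinson (1976) obtained a linear bound at interior points $y$ of the domain. Lewis and Pang (1998), Zheng and Ng (2007) and Song (2007) characterized linear bounds at a fixed right-hand side. Song's criteria for (1) have the same form in every Banach space and for every number of constraints. They do not say how often a bound exists, and they already fail for a disc and a tangent line. Uniform linear bounds are closely tied to polyhedrality (Walkup and Wets, 1969; see also Camacho, Cánovas and Parra, 2022).

Without a constraint qualification, nonlinear bounds have been derived from algebraic or facial structure in finite dimensions (Sturm, 2000; Borwein, Li and Yao, 2014; Lourenço, 2021). Another approach is to perturb the data. The generic results of Spingarn and Rockafellar (1979) and of Bolte, Daniilidis and Lewis (2011) concern one problem at a time. Wei, Théra and Yao (2024) study when an error bound survives perturbation. In the parametric principle of Deville and Procházka (2009), the perturbation varies with the parameter.

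Here we require one linear perturbation to serve all right-hand sides, as in Hoffman's theorem. Consider the following properties of $X$.

- $H(m,\alpha)$: for every bounded system with $m$ constraints, the operators $A$ for which (2) holds with order $\alpha$ are dense in $\mathcal L$.
- $E(m)$: the same is true with some gauge, which may depend on the system and on $A$.

For $m=1$ these properties belong to the theory of variational principles (Stegall, 1978; Borwein and Preiss, 1987). In finite dimensions they are related to the theorems of Ewald, Larman and Rogers (1970) and Zalgaller (1972) on segments in the boundary of a convex body. We know of no published result on them for $m\ge2$ in infinite dimensions.

In this paper we show that both properties depend on the number of constraints and on the geometry of $X$, through the quantity
$$\alpha(m,p)=\frac{m+1-(m-1)p}{2p}=1-\frac{m+1}{2q},\qquad \frac1p+\frac1q=1.$$
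When $\alpha(m,p)>0$, uniform convexity of power type $p$ gives $H(m,\alpha(m,p))$ (Theorem 1), and a weaker asymptotic condition gives $E(m)$ (Theorem 2). In the other direction, no infinite-dimensional space allows an order above $1/4$ for two constraints, or any positive order for three (Theorem 3). Theorem 4 gives the matching obstruction in $\ell_p$. The counterexamples work for an open dense set of operators. Together these results determine $H(m,\alpha)$ in all Banach spaces for $m\ge3$, and in $\ell_p$ and $L_p$, $1<p<\infty$, for $m=2$.

Thresholds that link a finite dimension with asymptotic smoothness are known for Fréchet differentiability (Lindenstrauss, Preiss and Tišer, 2012). That theory is a model for our results, although we use none of its theorems.

## 2. Notations and basic results

We write $|\cdot|$ for Euclidean norms, $B$ for the closed unit ball of $\mathbb R^m$, and $\operatorname{vol}$ for Lebesgue measure. For $a\in\mathbb R^m$ and $v\in X^*$, the operator $a\otimes v$ maps $x$ to $v(x)a$. The exponents $p,q\in(1,\infty)$ are always conjugate. The letter $c$ denotes positive constants that may change from line to line.

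If $K\subset\mathbb R^m$ is bounded and convex, with support function $\sigma_K$, then
$$d(y,\operatorname{bd}K)=\min_{|u|=1}\big(\sigma_K(u)-\langle u,y\rangle\big)\quad\text{for }y\in\operatorname{cl}K.\tag{3}$$

For a bounded system, put
$$T_A(x,z)=z+Ax,\qquad K_A=T_A(G)=\operatorname{dom}M_A,\qquad \Phi(A)=\operatorname{vol}(K_A+B).$$
The function $\Phi$ is continuous, and it is bounded on bounded sets. For $h>0$, let $M_A(y+hB)$ be the union of the sets $M_A(y')$ with $|y'-y|\le h$. For $v\in X^*$, define
$$W_A(h)=\bigcup_{y\in\operatorname{bd}K_A}M_A(y+hB),$$
$$\beta_A(h)=\sup_{y\in\operatorname{bd}K_A}\operatorname{diam}M_A(y+hB),\qquad
\beta_A^v(h)=\sup_{y\in\operatorname{bd}K_A}\operatorname{diam}v\big(M_A(y+hB)\big).$$

Let $\eta=\|A-A'\|\sup_{(x,z)\in G}\|x\|$. The Hausdorff distance between $K_A$ and $K_{A'}$ is at most $\eta$. Using (3), we see that every point of $\operatorname{bd}K_{A'}$ is within $\eta$ of $\operatorname{bd}K_A$. Hence
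$$W_{A'}(h)\subset W_A(h+2\eta),\quad \beta_{A'}(h)\le\beta_A(h+2\eta),\quad \beta^v_{A'}(h)\le\beta^v_A(h+2\eta).\tag{4}$$
In particular, for $h\ge0$ the right limits $\beta_A(h+)$ and $\beta^v_A(h+)$ are upper semicontinuous in $A$.

Song (2007) tests an error bound on the boundary of the solution set. For uniform bounds we use the boundary of the set of consistent right-hand sides.

**Lemma 1** *Let the system be bounded. If $\beta_A\le\omega$ for a concave gauge $\omega$, then (2) holds. In particular, $M_A$ has a uniform error bound whenever $\beta_A(0+)=0$.*

*Proof.* Suppose that $(x_k,z_k)\in G$ and $T_A(x_k,z_k)\to y\in\operatorname{bd}K_A$. Then $(x_k)$ is a Cauchy sequence, so $(x_k,z_k)$ converges in $G$. Thus $K_A$ is closed.

Let $g=(x,z)\in G$, $y\in K_A$ and $h=|T_Ag-y|>0$. Let $y_0$ be the last point of $K_A$ on the ray from $T_Ag$ through $y$. Then $y_0\in\operatorname{bd}K_A$ and $t=|y_0-T_Ag|\ge h$. Choose $g_0=(x_0,z_0)\in G$ with $T_Ag_0=y_0$. The point $g+\frac ht(g_0-g)\in G$ is mapped to $y$. Therefore
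$$d(x,M_A(y))\le\frac ht\|x_0-x\|\le\frac ht\,\omega(t)\le\omega(h).$$
Choosing $z\in S(x)$ nearest to $y-Ax$ gives (2). Finally, a bounded nonnegative function that tends to zero at zero is majorized by a concave gauge. ∎

The next lemma is a quantitative form of the argument of Ewald, Larman and Rogers (1970). The use of parallel slices and Macbeath regions is theirs.

**Lemma 2** *Let the system be bounded, $A\in\mathcal L$, $v\in X^*$ and $0<\alpha<1/(m+1)$. For almost every $a\in\mathbb R^m$,*
$$\beta^v_{A+a\otimes v}(h)=O(h^\alpha)\quad\text{as }h\to0.$$
*Consequently, $\{A\in\mathcal L\mid\beta_A^v(0+)=0\}$ is a dense $G_\delta$ set.*

*Proof.* Let $Q_1,Q_2$ be compact convex subsets of a fixed ball in $\mathbb R^m$, and put $P=Q_1+Q_2$. Let $\Omega$ be the set of interior points of $P$ within $7h$ of $\operatorname{bd}P$. We first show that
$$\operatorname{vol}\{y_1-y_2\mid y_i\in Q_i,\ y_1+y_2\in\Omega\}\le ch.\tag{5}$$

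For $y\in\Omega$, put $\Delta(y)=(P-y)\cap(y-P)$. Choose a maximal disjoint family of sets $y+\frac13\Delta(y)$ with $y\in\Omega$. It is countable. By (3), its members lie in $P$ within $14h$ of $\operatorname{bd}P$, so their total volume is at most $ch$.

Given $y'\in\Omega$, there is a chosen centre $y$ such that $3y+n=3y'+n'$ for some $n\in\Delta(y)$ and $n'\in\Delta(y')$. Then
$$2y-y'=\tfrac12\big((y'+n')+(y-n)\big)\in P,$$
so $d=y'-y\in\Delta(y)$. Write $y=y_1+y_2$ and $y'=y_1'+y_2'$ with summands in $Q_1$ and $Q_2$, and put $b=y_1'-y_1$. The points $y+b$, $y+d-b$ and $y-d$ belong to $P$. Hence $y\pm b/2\in P$, and
$$(y_1'-y_2')-(y_1-y_2)=2b-d\in5\Delta(y).$$
Fixing one decomposition of each centre and summing volumes, we obtain (5).

Now let $Q$ be the closure of $\{(T_A(x,z),v(x))\mid(x,z)\in G\}$, and put $Q(t)=\{y\mid(y,t)\in Q\}$. Let $h,\ell\in(0,1]$, and suppose that $\beta^v_{A+a\otimes v}(h)>\ell$. By convexity, there are consecutive multiples $t_1<t_2$ of $\ell/2$ and points $y_i\in Q(t_i)$ such that both points $y_i+t_ia$ are within $h$ of one boundary point of $K_{A+a\otimes v}$. If $u$ is an outer unit normal at that point, then
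$$\langle u,y_i\rangle\ge\sigma_{Q(t_i)}(u)-h,\qquad i=1,2.$$
The point $y_1'=y_2+\ell a/2$ satisfies $|y_1'-y_1|\le2h$. With $Q_1=Q(t_1)+3hB$ and $Q_2=Q(t_2)$, we get $y_1'+y_2\in\Omega$. Thus $\ell a/2$ belongs to the set in (5).

There are at most $c/\ell$ choices of $t_1$. Hence the vectors $a$ under consideration form a set of outer measure at most $ch\ell^{-m-1}$. Take $h=2^{-k}$ and $\ell=h^\alpha$, and apply the Borel–Cantelli lemma. The last assertion now follows from (4). ∎

The following construction will give the obstruction in an arbitrary infinite-dimensional space. Its counting argument is of the kind used for random spherical codes (Shannon, 1959). We write $P_V$ for the orthogonal projection onto a subspace $V$.

**Lemma 3** *Let $m\ge2$. Put*
$$\ell(h)=\begin{cases}h^{1/4}/\log(1/h)&\text{if }m=2,\\ 1/\log^{2}(1/h)&\text{if }m=3,\\ c_m&\text{if }m\ge4,\end{cases}$$
*where $c_m>0$ is a sufficiently small constant. For every sufficiently small $h>0$ there are $N>m$ and a polytope $D$ in the unit ball of $\mathbb R^N$, with $0\in D$, that has the following property. For every $m$-dimensional subspace $V$ there are $x,x'\in D$ such that $P_Vx$ is a vertex of $P_VD$ and*
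$$|P_V(x-x')|\le4h,\qquad |x-x'|\ge\ell(h)/2.$$

*Proof.* Write $\ell=\ell(h)$ and $\rho=\sqrt{1-\ell^2}$. We may assume that $\ell\le1/2$ and $h\le\ell^2/8$. Let $z_1,\dots,z_J$ be independent uniform points on the unit sphere of $\mathbb R^N$, where $J=\lceil\ell^{-N}\rceil$, and let $D$ be their convex hull. We keep $h$ fixed and let $N\to\infty$.

If $V$ has fixed dimension $k$, then $|P_Vz_1|^2$ has the beta distribution with parameters $k/2$ and $(N-k)/2$. Hence, for fixed $0<s<1$,
$$\Pr(|P_Vz_1|\ge s)=(1-s^2)^{N/2}e^{o(N)}.\tag{6}$$

For a unit vector $w$, it follows that $J\Pr(\langle z_1,w\rangle\ge\rho-h)\ge e^{\varepsilon N}$ for large $N$, where $\varepsilon=\varepsilon(h)>0$. So $\sigma_D(w)<\rho-h$ has probability at most $\exp(-e^{\varepsilon N})$. The sphere has an $h$-net with at most $(3/h)^N$ points. Thus, with probability tending to one,
$$D\supset\{x\mid|x|\le\rho-2h\}.\tag{7}$$

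Let $\mathcal H=\{h,2h,4h,\dots\}\cap(0,1]$ and $H\in\mathcal H$. An $H/(2m)$-net of orthonormal frames gives at most $(5m/H)^{mN}$ subspaces $V'$ of dimension $m$ such that every $V$ satisfies $\|P_V-P_{V'}\|\le H$ for one of them. We have $1-(\rho+H)^2\le\ell^2-2\rho H$ and $\rho>1/2$. So (6) gives, for large $N$,
$$J\Pr(|P_{V'}z_1|\ge\rho+H)\le\exp\big(-NH/(2\ell^2)\big).$$
The probability that at least $k$ points satisfy $|P_{V'}z_i|\ge\rho+H$ is at most the $k$-th power of this bound. Take a union bound over $V'$ and over the finite set $\mathcal H$. With probability tending to one,
$$\#\{i\mid|P_Vz_i|\ge\rho+2H\}\le\frac{2m\ell^2}{H}\log\frac{5m}H\quad\text{for all }V\text{ and all }H\in\mathcal H.\tag{8}$$
Fix $N$ and $D$ satisfying (7) and (8).

Suppose that every vertex of $P_VD$ has norm at least $\rho+2h$. By (7), the caps
$$\{w\in V\mid |w|=1,\ \langle w,P_Vz_i\rangle\ge\rho-2h\}$$
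that correspond to the vertices cover the unit sphere of $V$. Each vertex satisfies $\rho+2H\le|P_Vz_i|<\rho+4H$ for some $H\in\mathcal H$, and its cap has normalized measure at most $cH^{(m-1)/2}$. Hence (8) implies
$$1\le c\,\ell^2\sum_{H\in\mathcal H}H^{(m-3)/2}\log\frac{5m}H,$$
where $c$ depends only on $m$. The sum is $O(h^{-1/2}\log(1/h))$ for $m=2$, is $O(\log^2(1/h))$ for $m=3$, and is bounded for $m\ge4$. This contradicts the choice of $\ell$.

So some vertex $P_Vz_i$ has norm less than $\rho+2h$. Put $x=z_i$ and $x'=\frac{\rho-2h}{\rho+2h}P_Vz_i$. Then $x'\in D$ by (7), and $|P_V(x-x')|\le4h$. Finally,
$$|x-x'|^2\ge1-(\rho+2h)^2\ge\ell^2-5h\ge\ell^2/4.\qquad∎$$

## 3. Main results

We begin with two existence theorems. Both use the volume $\Phi$. Adding the ball $B$ ensures that an outward displacement of size $t$ gains volume at least $ct^{(m+1)/2}$. This device is familiar from the approximation of convex bodies (Dudley, 1974).

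**Theorem 1** *Suppose that $X$ has an equivalent norm whose modulus of convexity is at least $c\varepsilon^p$, where $p\ge2$. If $\alpha(m,p)>0$, then $X$ has property $H(m,\alpha(m,p))$.*

*Proof.* We use the given norm. Its dual norm satisfies
$$\|w+v\|^q+\|w-v\|^q\le2\|w\|^q+c\|v\|^q\quad\text{for all }w,v\in X^*$$
(Ball, Carlen and Lieb, 1994), and $\mathcal L$ is reflexive. We also use the principle of Stegall (1978): a bounded continuous function on a nonempty bounded closed convex subset of a reflexive space attains its maximum after the addition of a suitable linear functional of arbitrarily small norm.

Fix a bounded system, $A_0\in\mathcal L$ and $\delta>0$. Let $\Theta(A)$ be the sum of the $q$-th powers of the norms of the rows of $A-A_0$. Apply Stegall's principle to $\Phi-\lambda\Theta$ on $\{\Theta\le\delta\}$. If $\lambda$ is large and the added functional is small, the maximum is attained at an interior point $A$. Comparing the values at $A$ and $A\pm E$, we find $s_0>0$ such that
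$$\Phi(A+E)+\Phi(A-E)-2\Phi(A)\le c\|E\|^q\quad\text{for }\|E\|\le s_0.\tag{9}$$

Let $0<h\le1/4$ and $y\in\operatorname{bd}K_A$, and let $u$ be an outer unit normal at $y$. Take $x,x'\in M_A(y+hB)$ with $\ell=\|x-x'\|>0$. Choose $v\in X^*$ with $\|v\|=1$ and $v(x-x')=\ell$. Put $A_s=A+s\,u\otimes v$.

Let $\pi$ be the orthogonal projection onto $u^\perp$. All the bodies $K_{A_s}+B$ have the same image under $\pi$. Over a point $\xi$ of this image, the upper endpoint of $K_{A_s}+B$ has height
$$f_s(\xi)=\sup\{\langle u,T_Ag+b\rangle+s\,v(\tilde x)\mid g=(\tilde x,\tilde z)\in G,\ b\in B,\ \pi(T_Ag+b)=\xi\}.$$
This is a convex function of $s$. Similarly, the height of the lower endpoint is concave in $s$. (These bodies form a linear parameter system in the sense of Rogers and Shephard, 1958.) Therefore
$$\Phi(A_s)+\Phi(A_{-s})-2\Phi(A)\ge\int_{|\xi-\pi y|\le\sqrt h}(f_s+f_{-s}-2f_0)\,d\xi.$$

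In the domain of integration, $\xi$ is within $2\sqrt h$ of every point of $\pi(y+hB)$. Since $\sqrt{1-4h}\ge1-4h$, the points $x$ and $x'$ give
$$f_s(\xi)\ge\langle u,y\rangle+1-5h+s\,v(x),\qquad f_{-s}(\xi)\ge\langle u,y\rangle+1-5h-s\,v(x').$$
Also $f_0(\xi)\le\langle u,y\rangle+1$. So for $s=11h/\ell$ the integrand is at least $h$.

If $s\le s_0$, then (9) gives $h^{(m+1)/2}\le c(h/\ell)^q$, that is, $\ell\le ch^{\alpha(m,p)}$. If $s>s_0$, then $\ell<11h/s_0$. Since $\beta_A$ is bounded and $0<\alpha(m,p)<1$, we obtain $\beta_A(h)\le\gamma h^{\alpha(m,p)}$ for all $h>0$. Lemma 1 completes the proof. ∎

**Remark 1** Theorem 1 covers $m=1$, where the order $1/p$ is a standard consequence of variational principles, and $m=2$ with $p<3$. In particular, it gives the order $1/4$ for two constraints in a Hilbert space.

A Banach space $Z$ is *asymptotically $q$-smooth* if there is $\kappa>0$ with the following property. For every unit vector $w\in Z$ and every $s\in(0,1]$, some closed subspace $Z_0$ of finite codimension satisfies
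$$\|w+v\|\le1+\kappa s^q\quad\text{for all }v\in Z_0\text{ with }\|v\|\le s$$
(see Johnson et al., 2002). Examples are $\ell_q$ and the spaces with modulus of smoothness of power type $q$. The space $c_0$ has this property for every $q$.

**Theorem 2** *Let $X$ be isomorphic to a closed subspace of $Z^*$, where $Z$ is asymptotically $q$-smooth, and let $m<2q-1$, that is, $\alpha(m,p)>0$. Then, for every bounded system with $m$ constraints, $M_A$ has a uniform error bound for all $A$ in a dense $G_\delta$ subset of $\mathcal L$.*

*Proof.* We may assume that $X\subset Z^*$. Fix $\varepsilon\in(0,1)$. Call $A$ *good* if, for some $h>0$, the set $W_A(h)$ is a finite union of sets of diameter at most $\varepsilon$.

*Step 1: good operators are dense.* Otherwise there are $A_0$ and $\delta\in(0,1)$ such that no operator
$$A=A_0+\sum_{i=1}^m e_i\otimes w_i,\qquad w_i\in Z,\quad\|w_i\|\le2\delta,\tag{10}$$
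is good. Here $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

Fix $0<s\le\delta$ and put $t=\varepsilon s/(4\sqrt m)$. Let $\tau\ge ct^{(m+1)/2}$ be the volume of a cap of $B$ of height $t$. Given $A$ as in (10), choose finitely many points $(x_j,z_j)\in G$ such that the convex hull $P$ of their images under $T_A$ satisfies
$$\operatorname{vol}(P+B)\ge\Phi(A)-\tau/2.$$
There is a closed subspace $Z_0\subset Z$ of finite codimension that annihilates all the $x_j$ and satisfies
$$\max\{\delta,\|w_i+v\|\}\le\max\{\delta,\|w_i\|\}+\kappa\delta^{1-q}s^q\tag{11}$$
for all $i$ and all $v\in Z_0$ with $\|v\|\le s$. Indeed, for $\|w_i\|\ge\delta$ this follows from the definition by scaling. For $\|w_i\|<\delta$, write $w_i$ as a convex combination of two opposite vectors of norm $\delta$.

We claim that some $x\in W_A(t/3)$ and some unit vector $v\in Z_0$ satisfy $v(x)>\varepsilon/3$. If not, the bounded set $W_A(t/3)$ lies within $\varepsilon/3$ of the finite-dimensional space $Z_0^\perp\subset Z^*$, and then $A$ is good.

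Choose $z$ and a unit vector $u$ with $(x,z)\in G$ and
$$\langle u,T_A(x,z)\rangle\ge\sigma_{K_A}(u)-t/3.$$
Take $i$ with $|u_i|\ge1/\sqrt m$, and put $A'=A+\operatorname{sign}(u_i)\,s\,e_i\otimes v$. Then $P\subset K_{A'}$, and the point $y'=T_{A'}(x,z)$ satisfies $\langle u,y'\rangle\ge\sigma_{K_A}(u)+t$. So $y'+B$ contains an open cap of height $t$ that is disjoint from $P+B$. Hence
$$\Phi(A')\ge\Phi(A)+\tau/2.$$

Start from $A_0$. By (11), this step can be repeated $\lfloor\kappa^{-1}(\delta/s)^q\rfloor$ times without leaving the set (10). For small $s$, the total increase of $\Phi$ is at least $cs^{(m+1)/2-q}$, which tends to infinity as $s\to0$. This is impossible, since $\Phi$ is bounded on that set.

*Step 2: the open set $\{A\mid\beta_A(0+)<5\varepsilon\}$ is dense.* Let $A_1$ be good, with corresponding number $h$. Choose a point in each of the finitely many pieces of $W_{A_1}(h)$. Let $v_1,\dots,v_n$ be functionals of norm at most one that norm the differences of these points. Then
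$$\|x-x'\|\le\max_k|v_k(x-x')|+4\varepsilon\quad\text{for }x,x'\in W_{A_1}(h).$$
By (4), $W_A(h/2)\subset W_{A_1}(h)$ for all $A$ near $A_1$. By Lemma 2, there are operators $A$ arbitrarily close to $A_1$ with $\beta_A^{v_k}(0+)=0$ for every $k$. They satisfy $\beta_A(0+)\le4\varepsilon$.

By Baire's theorem, $\{A\mid\beta_A(0+)=0\}$ is a dense $G_\delta$ set. It remains to apply Lemma 1. ∎

We turn to the obstructions. If $C$ is an infinite-dimensional convex set, the operators with $\operatorname{int}A(C)\ne\emptyset$ form an open dense subset of $\mathcal L$.

**Theorem 3** *Let $X$ be infinite-dimensional and $m\ge2$. There is an infinite-dimensional compact convex set $C\subset X$ such that, for $S\equiv\{0\}$ and every $A\in\mathcal L$ with $\operatorname{int}A(C)\ne\emptyset$, the following hold:*

(i) *if $m=2$, then $M_A$ has no uniform error bound of order greater than $1/4$;*

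(ii) *if $m\ge3$, then $M_A$ has no uniform error bound of any positive order.*

*If $m\ge4$ and a gauge $\omega_0$ is given in advance, then $C$ can be chosen so that, for all such $A$, (2) also fails for every positive multiple of $\omega_0$.*

*Proof.* Choose $h_j\le2^{-j^2}$, $j\ge1$, small enough for Lemma 3, and let $D_j$ be the corresponding polytopes. If $\omega_0$ is given, require also that $\omega_0(h_j)\le4^{-j}$.

By the theorem of Dvoretzky (1961), $X$ has subspaces of every finite dimension that carry Euclidean norms with $\|x\|\le|x|\le2\|x\|$. Place $D_j$ in such a subspace $X_j$ of the right dimension. Let $X_0$ be the closed span of the $X_j$, and let $(b_k)$ be dense in the unit ball of $X_0$.

We first round off $D_j$. Let $(z_i)$ list the $J$ vertices of $D_j$ and the vectors $\pm\eta2^{-k}b_k$, $k\ge1$, where $\eta>0$. For $s>1$, put
$$D_j'=\Big\{\sum_i t_iz_i\ \Big|\ t_i\ge0,\ \sum_it_i^s\le1\Big\}.$$
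This set is compact and convex, and
$$D_j\subset D_j'\subset J^{1-1/s}D_j+2\eta B_X,$$
where $B_X$ is the unit ball of $X$. Choose $s$ and $\eta$ so that $D_j'\subset D_j+h_jB_X$. A functional that does not vanish on $X_0$ is positive at some $z_i$. By the equality case of Hölder's inequality, it has exactly one maximizer on $D_j'$.

Put $C=\sum_j2^{-j}D_j'$. This is a compact convex set on which every such functional has exactly one maximizer. If $\operatorname{int}A(C)\ne\emptyset$, then $A(X_0)=\mathbb R^m$. It follows that $M_A(y)$ is a singleton for every $y\in\operatorname{bd}A(C)$.

Fix $j$. Choose an $m$-dimensional subspace $V\subset X_j$ that contains the orthogonal complement of $\ker A\cap X_j$ in $X_j$. Then $A=AP_V$ on $X_j$. Lemma 3 gives $x,x'\in D_j$ with
$$Ax\in\operatorname{bd}A(D_j),\qquad|A(x-x')|\le4\|A\|h_j,\qquad\|x-x'\|\ge\ell(h_j)/4.$$
The first relation holds also when $A(X_j)\ne\mathbb R^m$, because $A(D_j)$ then has empty interior.

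Let $u$ be an outer unit normal to $A(D_j)$ at $Ax$, and let $b$ maximize $A^*u$ on $\sum_{i\ne j}2^{-i}D_i'$. The points $b+2^{-j}x$ and $b+2^{-j}x'$ belong to $C$. By (3), their images are within $5\|A\|2^{-j}h_j$ of one point $y\in\operatorname{bd}A(C)$. Since $M_A(y)$ is a singleton, every gauge in (2) satisfies
$$\omega(h_j)\ge2^{-j-3}\ell(h_j)\quad\text{for all large }j.$$
All the assertions follow from the definition of $\ell(h)$ and the choice of $h_j$. ∎

The next theorem gives the sharp obstruction in $\ell_p$. Related constructions, which attach new coordinate directions to finitely supported vectors, are used to produce nonsmooth convex functions (see Matoušek and Matoušková, 1999).

**Theorem 4** *Let $X$ contain an isomorphic copy of $\ell_p$, $1<p<\infty$. There is an infinite-dimensional bounded closed convex set $C\subset X$ with the following properties. Let $m\ge2$, let $S\equiv\{0\}$ or $S\equiv\mathbb R^m_+$, and let $A\in\mathcal L$ satisfy $\operatorname{int}A(C)\ne\emptyset$. Then:*

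(i) *$M_A$ has no uniform error bound of any order $\alpha>\max\{0,\alpha(m,p)\}$;*

(ii) *if $\alpha(m,p)<0$, there are $y\in\operatorname{dom}M_A$ and $\xi_k\in C$ such that $A\xi_k\to y$ and $\inf_kd(\xi_k,M_A(y))>0$.*

*Proof.* We may assume that $X=\ell_p$, with unit vector basis $(e_n)$ and unit ball $B_X$. Choose $x_n\in B_X$, supported in $\{1,\dots,n-1\}$, so that every point of $B_X$ is the limit of a subsequence. Put
$$\varepsilon_j=2^{-j^2},\qquad D_j=\overline{\operatorname{co}}\{x_n+\varepsilon_je_n\mid n\ge1\},\qquad C=\sum_{j\ge1}2^{-j}D_j.$$
The weak closure of $\{x_n+\varepsilon_je_n\mid n\ge1\}$ is the union of this set and $B_X$. So $C$ is convex and weakly compact, and it contains $B_X$.

Fix a surjective $A$. Constants may now depend on $A$, but not on $j$ or $n$. Put
$$a_n=Ae_n,\quad \nu(u)=\|A^*u\|_q,\quad R_n=\sum_{i\ge n}|a_i|^q,\quad t_n(u)=\sum_{i\ge n}|\langle a_i,u\rangle|^q.$$
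Then $\nu$ is a strictly convex norm on $\mathbb R^m$, and $R_n\to0$. Let $\mu$ be normalized measure on the Euclidean unit sphere. Fix $\theta\in(0,1)$, to be chosen in Step 4.

*Step 1: small caps.* Choose $m$ linearly independent vectors among the $a_n$. Choose a unit vector $u_0$ with negative coordinates that is orthogonal to none of them. The function $\nu^q=\sum_n|\langle a_n,\cdot\rangle|^q$ is strongly convex on a ball around $u_0/\nu(u_0)$. Let $U$ be a spherical neighbourhood of $u_0$, contained in the negative orthant, such that $u/\nu(u)$ lies in that ball for all $u\in U$. We claim that
$$\mu\{u\in U\mid\nu(u)-\langle u,Ax\rangle\le s\}\le cs^{(m-1)/2}\quad\text{for }x\in B_X,\ s>0.\tag{12}$$
Indeed, if $u$ and $u'$ belong to this set, the midpoint of $u/\nu(u)$ and $u'/\nu(u')$ has $\nu$-norm at least $1-cs$. Strong convexity then gives $|u-u'|\le c\sqrt s$.

*Step 2: tails.* For $a\in\mathbb R^m$ and $\tau>0$, the set where $|\langle a,u\rangle|<\tau|a|$ has measure at most $c\tau$. Apply Markov's inequality to the sum of $|a_i|^q$ over those $i\ge n$ for which $|\langle a_i,u\rangle|<\tau|a_i|$. This gives
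$$\mu\{u\mid t_n(u)<\tau^qR_n/2\}\le c\tau.$$
Let $n_k$ be the largest $n$ with $R_n\ge2^{-k}R_1$, and take $\tau=k^{-2}$. By the Borel–Cantelli lemma, almost every $u$ satisfies $t_{n_k}(u)\ge k^{-2q}2^{-k-1}R_1$ for all large $k$. Since $t_n(u)$ is nonincreasing in $n$, it follows that $R_n\le c(u)t_n(u)^\theta$ for all $n$.

Since $x_n$ is supported below $n$, we also have
$$\nu(u)-\langle u,Ax_n\rangle\ge\nu(u)-\big(\nu(u)^q-t_n(u)\big)^{1/q}\ge c\,t_n(u).$$
Hence there is $U'\subset U$ with $\mu(U')>0$ such that
$$R_n\le c\big(\nu(u)-\langle u,Ax_n\rangle\big)^\theta\quad\text{for all }u\in U'\text{ and all }n.\tag{13}$$

*Step 3: compact faces.* For fixed $g\in X$, the zeros of $u\mapsto\nu(u)-\langle u,Ag\rangle$ lie on the boundary of the convex cone where this function is nonpositive. Otherwise $\nu$ would be linear on an open set, which is impossible for $m\ge2$. After removing a null set from $U'$, we may therefore assume that
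$$\langle u,A(x_n+\varepsilon_je_n)\rangle\ne\nu(u)\quad\text{for all }u\in U'\text{ and all }n,j.$$

Let $u\in U'$, and let $F_j$ be the face of $D_j$ on which $A^*u$ is maximal. By Milman's converse to the Krein–Milman theorem, every extreme point of $F_j$ lies in $B_X$ or has the form $x_n+\varepsilon_je_n$. If the maximum is $\nu(u)$, then $F_j$ is a single point of $B_X$. If the maximum is larger, then $F_j$ is the convex hull of finitely many points $x_n+\varepsilon_je_n$, because $a_n\to0$. Hence the face $F=\sum_j2^{-j}F_j$ of $C$ on which $A^*u$ is maximal is norm compact.

*Step 4: choice of a direction.* Fix $j$, write $\varepsilon=\varepsilon_j$, and put
$$U_n=\{u\in U'\mid\langle u,A(x_n+\varepsilon e_n)\rangle>\nu(u)\}.$$
On $U_n$ we have $\nu(u)-\langle u,Ax_n\rangle<\varepsilon|a_n|$. For $s>0$, consider the indices $n$ with $U_n\ne\emptyset$ and $s/2<\varepsilon|a_n|\le s$. By (13), the first of them satisfies $R_n\le cs^\theta$. So there are at most $c\varepsilon^qs^{\theta-q}$ such indices. With (12), we obtain for $h\ge0$
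$$\mu\Big(\bigcup_{\varepsilon|a_n|>h}U_n\Big)\le c\,\varepsilon^q\sum_s s^{-\lambda},\qquad\lambda=q\,\alpha(m,p)+1-\theta.\tag{14}$$
Here $s$ runs over the integer powers of $2$ in $(h,2\sup_n|a_n|]$.

- If $\alpha(m,p)<0$, choose $\theta$ so that $\lambda<0$, and put $h_j=0$.
- If $0\le\alpha(m,p)<\alpha$, choose $\theta$ so that $0<\lambda<q\alpha$, and put $h_j=c'\varepsilon_j^{q/\lambda}$ with a sufficiently large constant $c'$.

In both cases, for large $j$ and $h=h_j$, the right-hand side of (14) is less than $\mu(U')$. Choose $u\in U'$ outside the union in (14).

*Step 5: failure of the bound.* By Step 3 and the choice of $u$, there are $g\in F_j$ and $b\in B_X$ with $|A(g-b)|\le h_j$. Indeed, either $g=b$, or $g=x_n+\varepsilon_je_n$ and $b=x_n$ with $u\in U_n$.

Take $x\in F$ whose $j$-th summand is $2^{-j}g$, and put $y=Ax$. Since $u$ has negative coordinates, $x\in M_A(y)\subset F$ for either choice of $S$. Choose $i_k\to\infty$ with $x_{i_k}\to b$, and put
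$$\xi_k=x+2^{-j}(x_{i_k}+\varepsilon_je_{i_k}-g)\in C.$$
The $i_k$-th coordinate of $\xi_k$ tends to $2^{-j}\varepsilon_j$. On the compact set $F$, this coordinate tends to zero uniformly. Therefore
$$\limsup_k|A\xi_k-y|\le h_j,\qquad\liminf_kd(\xi_k,M_A(y))\ge2^{-j}\varepsilon_j.$$
When $\alpha(m,p)<0$, this proves (ii), and hence (i). In the other case, a bound of order $\alpha$ would give $2^{-j}\varepsilon_j\le c\,\varepsilon_j^{q\alpha/\lambda}$ for all large $j$. This is impossible, since $q\alpha/\lambda>1$. ∎

**Corollary 1** *Let $m\ge3$. A Banach space $X$ has property $H(m,\alpha)$ for some $\alpha>0$ if and only if it is finite-dimensional.*

*Proof.* Necessity follows from Theorem 3. Let $X$ be finite-dimensional, let $0<\alpha<1/(m+1)$, and fix a bounded system. For $v\in X^*$, the set of $A$ with $\beta_A^v(h)=O(h^\alpha)$ is Borel by (4). It has full measure by Lemma 2 and Fubini's theorem. Letting $v$ run over a basis of $X^*$, we get $\beta_A(h)=O(h^\alpha)$ for almost every $A$. Now apply Lemma 1. ∎

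**Corollary 2** *Let $1<p<\infty$, $r=\max\{p,2\}$, $m\ge2$ and $\alpha>0$.*

(i) *Each of $\ell_p$ and $L_p[0,1]$ has property $H(m,\alpha)$ if and only if $m=2$ and $\alpha\le(3-r)/(2r)$.*

(ii) *The space $\ell_p$ has property $E(m)$ if $m<(p+1)/(p-1)$, and fails it if $m>(p+1)/(p-1)$. The same holds for $L_p[0,1]$ with $r$ in place of $p$ in these two inequalities.*

(iii) *The space $\ell_1$ has property $E(m)$ for every $m$.*

*Proof.* Both $\ell_p$ and $L_p[0,1]$ have modulus of convexity of power type $r$ and contain $\ell_p$. So (i) follows from Theorems 1, 3 and 4. For (ii), apply Theorems 2 and 4. Here we use that $L_p[0,1]$ contains $\ell_r$ and is the dual of a space with modulus of smoothness of power type $r/(r-1)$. For (iii), take $Z=c_0$ in Theorem 2. ∎

**Remark 2** We have not decided $E(m)$ in the case of equality in (ii). In an infinite-dimensional Hilbert space this is the case $m=3$, for which Theorems 3 and 4 exclude every Hölder order but not every gauge.

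**Remark 3** The existence of a bound and its rate are different questions. In $\ell_1$, a generic perturbation of every bounded system has a uniform error bound. For $m\ge4$, however, no gauge fixed in advance suffices, even up to a constant factor and even for compact $C$.

## 4. Applications to convex inequalities

Let $C\subset X$ be nonempty, bounded, closed and convex. Let $f_1,\dots,f_m\colon X\to\mathbb R$ be convex and bounded on bounded sets. For $w=(w_1,\dots,w_m)\in(X^*)^m$, consider
$$M_w(y)=\{x\in C\mid f_i(x)+w_i(x)\le y_i,\ i=1,\dots,m\}.\tag{15}$$
This is a linear perturbation of system (24) in Song (2007). As in that paper, the residual includes the distance to $C$:
$$\varrho(x,y)=\max\Big\{d(x,C),\ \max_i\big(f_i(x)+w_i(x)-y_i\big)\Big\}.$$

**Theorem 5** *Let $C$ and $f_1,\dots,f_m$ be as above.*

(i) *Under the assumptions of Theorem 1 on $X$ and $m$, for every $w$ in a dense subset of $(X^*)^m$ there is $\gamma>0$ such that*
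$$d(x,M_w(y))\le\gamma\big(\varrho(x,y)+\varrho(x,y)^{\alpha(m,p)}\big)\quad\text{for all }x\in X,\ y\in\operatorname{dom}M_w.$$

(ii) *Under the assumptions of Theorem 2 on $X$ and $m$, for every $w$ in a residual subset of $(X^*)^m$ there is a gauge $\omega$ such that*
$$d(x,M_w(y))\le\omega(\varrho(x,y))\quad\text{for all }x\in X,\ y\in\operatorname{dom}M_w.$$

*Proof.* It suffices to consider $w$ in a fixed open ball. Let $A$ be the operator with rows $w_i$, and write $f=(f_1,\dots,f_m)$. Choose $R$ so that $R\ge\sup_C|f_i|+2\sup_C|w_i|$ for all $i$ and all $w$ in that ball. Then
$$S(x)=\{z\mid f_i(x)\le z_i\le R,\ i=1,\dots,m\}$$
defines a bounded system.

For $y\in\operatorname{dom}M_w$, put $\tilde y_i=\min\{y_i,\sup_C(f_i+w_i)\}$. Then $\tilde y_i-w_i(x)\le R$ on $C$. Consequently,
$$M_w(y)=M_A(\tilde y),\qquad d(\tilde y,S(x)+Ax)=|(f(x)+Ax-y)_+|\quad\text{for }x\in C.$$

Suppose that $M_A$ satisfies (2) with a gauge $\omega_1$. Let $x\in X$ and $\varrho=\varrho(x,y)$. If $\varrho=0$, then $x\in M_w(y)$. If $0<\varrho\le1$, choose $x'\in C$ with $\|x-x'\|\le2\varrho$. The $f_i$ are Lipschitz on bounded sets, so $|(f(x')+Ax'-y)_+|\le c\varrho$. Hence
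$$d(x,M_w(y))\le2\varrho+\omega_1(c\varrho).$$
If $\varrho>1$, then $d(x,M_w(y))\le(1+\operatorname{diam}C)\varrho$. The assertions now follow from Theorems 1 and 2. ∎

**Remark 4** Theorem 4 with $S\equiv\mathbb R^m_+$ concerns (15) with $f_i=0$. It shows that the order in Theorem 5(i) is the best possible for two inequalities in $\ell_p$, $2\le p<3$. It also shows that the conclusion of Theorem 5(ii) fails in $\ell_p$ when $m>(p+1)/(p-1)$.

In particular, two convex inequalities of the form (15) in $\ell_2$ acquire a bound of order $1/4$, valid for all consistent right-hand sides, after a suitable arbitrarily small linear perturbation. Over the set $C\subset\ell_2$ of Theorem 4, no system of three independent linear inequalities has a uniform Hölder bound. Over the same set, every system of four independent linear inequalities has a consistent right-hand side at which no gauge gives an error bound.
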